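\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Worst-Case Loss and Extremal Designs\\for Volume-Sampled Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Least squares on $d$ volume-sampled rows is unbiased, and its expected loss
is at most $d+1$ times the optimum. We find the sharp factor for ridge
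regression. Let $\rho_1\ge\dots\ge\rho_d$ be the nonzero eigenvalues of the
ridge hat matrix. For every design, response and feasible row budget, the
calibrated volume-sampled fit has expected penalized loss at most
\[
 2+\rho_1+\rho_1\rho_2+\dots+\rho_1\rho_2\cdots\rho_{d-1}
\]
times the optimum. This factor is best possible for every spectrum.
It can be polynomially smaller than the effective dimension.

At each fixed budget we determine the exact large-population worst-case
risk of every spectral query and every rank-one query. The upper bounds
hold at all population sizes and include a finite-population factor.
For unit-row tight frames and isotropic queries, we separate residual risk
from fitted risk at every feasible budget. This identifies all maximizing
responses on doubly transitive frames. Among unit-row tight frames,
balanced replicas have the smallest risk in the large-population limit.
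\end{abstract}

\section{Introduction}
An unbiased fit from a few rows is useful only if its variance is
controlled. For least squares, one theorem gives this control on every
data set: volume sampling of $d$ rows loses at most a factor $d+1$ in
expectation \citep{derezinski2018}. What replaces $d+1$ for ridge
regression? Which designs are worst, and which are best?

We use the calibrated procedure of \citet{rhee2026}. It draws exactly $s$
of the $m$ rows under a determinant law and fits ridge regression on them.
A suitable penalty makes the fit $w_S$ unbiased for a prescribed full-data
ridge fit whenever $s$ exceeds the effective dimension $\deff$. The budget
may be far below $d$. Rhee obtains sharp risks for balanced replicas, for
certain designs at one deletion, and for equiangular tight frames (ETFs) at
two or three deletions. General designs at general budgets, and optimality
over designs, are left open there.

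Our main result covers every design. Let $J$ be the full penalized loss and
$J_0$ its minimum. Let $\rho_1\ge\dots\ge\rho_d$ be the nonzero eigenvalues
of the ridge hat matrix, so that $\deff=\sum_j\rho_j$. For every response,
\begin{equation}\label{eq:main}
 \E J(w_S)\le(1+\kappa D)J_0,\qquad
 D=1+\rho_1+\rho_1\rho_2+\dots+\rho_1\cdots\rho_{d-1},
\end{equation}
where $\kappa\le(m-s+1)/(m-\deff+1)<1$. For each spectrum, the supremum of
$\E J(w_S)/J_0$ over designs, responses and budgets is exactly $1+D$.
As the penalty vanishes, $D$ tends to $d$.

The usual substitution of $\deff$ for $d$ gives the wrong order here.
We always have $D\le1+\deff$. For a scalar penalty $\lambda_0$ we also have
$D\le1+\|X\|^2/\lambda_0$ in every dimension. If the Gram eigenvalues decay
like $j^{-a}$ with $a>1$, then $D$ has order $\deff^{a/(a+1)}$.
By unbiasedness, an average of $\lceil D/\epsilon\rceil$ independent fits has
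expected loss at most $(1+\epsilon)J_0$.

The reason is that coefficient variances cannot all be large together.
Normalize the target penalty to the identity. For every set $T$ of principal
directions we prove
\begin{equation}\label{eq:product}
 \sum_{j\in T}\Var(w_{S,j})\le\kappa\Bigl(1-\prod_{j\in T}\rho_j\Bigr)J_0.
\end{equation}
A nearly diagonal design with one short extra row approaches equality along
a whole chain of sets $T$.

We also treat tight frames with unit rows. For the isotropic query, one
explicit number lies strictly between the risk of every fitted response and
the average risk of residual responses. This holds at all feasible budgets.
Its case of three ETF deletions previously required a computer-assisted
certificate. Table~\ref{tab:scope} lists the results.

\begin{table}[ht]
\centering\small
\caption{Results for the calibrated law. Each row covers every budget $\deff<s<m$.}
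\label{tab:scope}
\begin{tabular}{@{}p{.24\textwidth}p{.25\textwidth}p{.44\textwidth}@{}}
\toprule
Designs & Query & Conclusion\\
\midrule
All & Any & Covariance ceiling, sharp in each direction as $m\to\infty$.\\[3pt]
All with a given Gram matrix & Spectral & Explicit bound for every $m$. Exact worst risk as $m\to\infty$.\\[3pt]
The same, with $m>d$ and $\rho_1\ge1/2$ & Penalized loss & Worst risk between $\kappa D/125$ and $\kappa D$.\\[3pt]
Unit-row tight frames & Isotropic; scalar target & Strict sector inequality. Balanced replicas are optimal as $m\to\infty$.\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Mathematical contributions.}
Under a determinant law, minors of the sampled projection have explicit
means, but its squared entries do not. The central step bounds the energy
in several directions by a combination of minors. A comparison of inclusion
probabilities then makes this bound uniform over responses at an exact
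budget. The matching designs and the two frame theorems are also new.

\paragraph{Foundations and related work.}
The closest result is the least-squares envelope of
\citet[Theorem~2.2]{rheebyunseo2026}. It gives the factor
$1+d(m-s)/(m-d)$ for $s\ge d$, which is the zero-penalty limit of
\eqref{eq:main}. With a positive penalty, the means of determinant-weighted
fits are known \citep{schreurs2020,derezinski2020debiasing,rhee2026}.
Errors have been analyzed under noise models
\citep{derezinski2018,derezinski2020descent} and in the native kernel norm
\citep{belhadji2020}. We know of no earlier sharp bound on the loss for
arbitrary responses and designs.

Other sampling laws reach loss $1+\epsilon$ with $O(\deff/\epsilon)$ labels,
without a guarantee of unbiasedness \citep{devvrit2021}. Independent row
sampling can be debiased approximately \citep{niu2026}. Our extremal
statements range over designs and responses. The law and the fit stay fixed.
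Appendix~\ref{app:sources} credits the tools used in the proofs.

\paragraph{Reading order.}
Section~\ref{sec:setup} recalls calibration and introduces two random sets
of eigenvector indices. Section~\ref{sec:upper} proves the upper bounds.
Section~\ref{sec:worst} constructs the worst designs.
Section~\ref{sec:frames} treats tight frames.

\section{Calibration and spectral reduction}\label{sec:setup}
\subsection{Target, law and risk}
Let $X\in\R^{m\times d}$ have full column rank and put $G=X^\top X$.
We allow $m=d$, which covers kernel ridge regression with a nonsingular
kernel matrix. Fix $A_0\succ0$. For a fixed response $y$, put
\[
 J(w)=\|y-Xw\|^2+w^\top A_0w,\qquad w_0=(G+A_0)^{-1}X^\top y,\qquad J_0=J(w_0).
\]
Given $R\succ0$, draw a set $S$ of exactly $s$ rows and fit
\[
 \PP(S)\propto\det(X_S^\top X_S+R),\qquad
 w_S=(X_S^\top X_S+R)^{-1}X_S^\top y_S.
\]
Choose coefficient coordinates in which $A_0=I$ and $G=\diag(g_j)$, with
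$g_1\ge\dots\ge g_d$. Then $\rho_j=g_j/(1+g_j)$. We assume $\deff<s<m$
throughout. Write $q_B=\prod_{j\in B}q_j$ and $c_k=\binom{m-k}{s-k}$, with
$c_k=0$ for $k>s$.

We use the following result of \citet[Theorem~2.1 and Lemma~2.3]{rhee2026}.
There is a unique $q\in(0,\infty)^d$ such that the random set
$M\subseteq[d]$ with
\begin{equation}\label{eq:M}
 \PP(M)\propto c_{|M|}q_M
 \qquad\text{satisfies}\qquad \PP(j\in M)=\rho_j\quad(j\le d).
\end{equation}
The matrix $R=\diag(g_j/q_j)$ is the unique penalty for which $\E w_S=w_0$
for all $y$. We always use this calibrated penalty.

For a query $W\succeq0$, the covariance and the sharp risk are
\[
 \Sigma_s(y)=\Cov(w_S),\qquad
 h_s(X,W)=\sup_{y\ne0}\frac{\tr(W\Sigma_s(y))}{J_0}.
\]
We call a query \emph{spectral} if $W=\diag(\omega_j(1+g_j))$ with
$\omega_j\ge0$, in some such coordinates. For a scalar target these are
the positive semidefinite matrices that commute with $G$. The choice
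$\omega_j=1$ gives $\tr(W\Sigma_s)=\E J(w_S)-J_0$. The choice
$\omega_j=\rho_j$ gives the total variance of the fitted values.

\subsection{Two random spectral sets}
The matrix $L=I+XR^{-1}X^\top$ has eigenvalues $\ell_j=1+q_j$. Its unit
eigenvector $v_j$ is the $j$th column of $X$ divided by $\sqrt{g_j}$.
Complete these vectors to an orthonormal basis of $\R^m$, and put
$q_j=\rho_j=0$ and $\ell_j=1$ for $j>d$. Then
$J_0=\sum_{j\le m}(1-\rho_j)(v_j^\top y)^2$.

Extend $M$ to a set $N\subseteq[m]$ of size $s$ by adding uniformly chosen
indices. A pair $M\subseteq N$ has mass proportional to $q_M$. Hence
$\PP(N)\propto\ell_N$. Given $N$, each $j\in N$ belongs to $M$ independently
with probability $1-1/\ell_j$. Define
\[
 \pi_j=\PP(j\in N),\qquad \phi=\frac{s-|M|}{m-|M|},\qquad
 \kappa=1-\E\phi,\qquad \Omega(T)=\E[\phi;\,T\not\subseteq M].
\]
Here $\E[\phi;\mathcal A]$ means $\E[\phi\mathbf1_{\mathcal A}]$.
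Given $M$, an index outside $M$ is added with probability $\phi$. Therefore
\begin{equation}\label{eq:basic}
 \rho_j=\pi_jq_j/\ell_j,\qquad
 \Omega(\{j\})=\PP(j\in N\setminus M)=\pi_j/\ell_j.
\end{equation}
For $i\ne j$ put $n_{ij}=\PP(i\in N,\,j\notin N)>0$. Exchanging $i$ and $j$
gives $n_{ij}/n_{ji}=\ell_i/\ell_j$.

\begin{lemma}[Inclusion comparisons]\label{lem:inclusion}
Let $U\subseteq[d]$ with $|U|\le s$, and let $i\in[m]\setminus U$. Then
\begin{enumerate}
\item[(a)] $\PP(i\in M\mid U\subseteq M)\le\rho_i$;
\item[(b)] $\E[\phi;\,U\not\subseteq M,\ i\in M]\ge\Omega(U)\,\PP(i\in M\mid U\subseteq M)$;
\item[(c)] $1-\pi_i=\E[1-\phi;\,i\notin M]\le\kappa(1-\rho_i)$.
\end{enumerate}
Moreover $(m-s)/(m-\deff)\le\kappa\le(m-s+1)/(m-\deff+1)$.
\end{lemma}
\begin{proof}
Parts (a)--(c) are immediate for $i>d$, so let $i\le d$. For $0\le t\le s$,
draw $B\subseteq[d]\setminus U$ with mass proportional to $c_{t+|B|}q_B$, and
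let $\beta_t=\PP(i\in B)$. Given $|B|=k$, this probability is
$q_ie_{k-1}/(q_ie_{k-1}+e_k)$, where $e_k$ is the elementary symmetric
polynomial in the other weights. It is nondecreasing in $k$ by Newton's
inequalities. Passing from $t$ to $t+1$ multiplies the mass by
$(s-t-k)/(m-t-k)$, which decreases in $k$. Oppositely monotone functions of
$|B|$ have nonpositive covariance. Thus $\beta_t$ is nonincreasing.

Given $|M\cap U|=t$, the probability of $i\in M$ is $\beta_t$. This proves (a).
Weighting the law by $\phi$ replaces $c_{|M|}$ by $c_{|M|+1}$, and so
replaces $\beta_t$ by $\beta_{t+1}$. If $U\not\subseteq M$, then
$t+1\le|U|$. This proves (b). For $U=\emptyset$, the inequality
$\beta_1\le\beta_0$ reads $\E[\phi;i\in M]\le\rho_i\E\phi$, which is (c).

Since $\kappa=\E[(m-s)/(m-|M|)]$, Jensen's inequality gives its lower bound.
The size $|M|$ has mass proportional to $c_ke_k(q)$. Under the
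$\phi$-weighted law, $|M|+1$ has mass proportional to $c_ke_{k-1}(q)$.
The ratio $e_{k-1}/e_k$ is nondecreasing, so the weighted mean of $|M|+1$
is at least $\deff$. Hence
$s-\deff=\E[\phi(m-|M|)]\le(1-\kappa)(m-\deff+1)$.
\end{proof}

Part (c) gives
\begin{equation}\label{eq:Delta}
 \Delta(y):=\sum_{i\le m}(1-\pi_i)(v_i^\top y)^2\le\kappa J_0.
\end{equation}

\subsection{From rows to eigenvectors}
Let $K_S$ be the inverse of the principal submatrix $L_{SS}$, padded with
zeros. Then $\PP(S)\propto\det L_{SS}$ and $w_S=R^{-1}X^\top K_Sy$.
The matrix $\Pi=L^{1/2}K_SL^{1/2}$ is the orthogonal projection onto the span
of the columns of $L^{1/2}$ indexed by $S$. With $a=L^{-1/2}y$,
equation \eqref{eq:basic} gives
\begin{equation}\label{eq:fit}
 \sqrt{1+g_j}\;w_{S,j}=\sqrt{q_j/\pi_j}\;v_j^\top\Pi a\qquad(j\le d).
\end{equation}
Let $\psi\in\bigwedge^s\R^m$ be the normalized exterior product of those
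columns. Put $v_N=\bigwedge_{j\in N}v_j$. For $T\subseteq[m]$, put
$P_T=\sum_{j\in T}v_jv_j^\top$.

\begin{lemma}[Transfer]\label{lem:transfer}
Every quadratic form on $\bigwedge^s\R^m$ has the same mean at $\psi$ as at
$v_N$. In particular, for every matrix $B$ with $m$ rows,
\[
 \E\det(B^\top\Pi B)=\E\det(B^\top P_NB),\qquad
 \E\Pi=\sum_j\pi_jv_jv_j^\top.
\]
\end{lemma}
\begin{proof}
Before normalization, the exterior product has squared length $\det L_{SS}$.
This factor cancels the sampling weight. Summing over $S$ gives
$\E\psi\psi^\top=\bigwedge^sL/\tr\bigwedge^sL=\E v_Nv_N^\top$.
By Cauchy--Binet, $\det(B^\top\Pi B)$ is the squared length of the
contraction of $\psi$ with the columns of $B$. It is therefore a quadratic
form in $\psi$. The case of one column gives $\E\Pi$.
\end{proof}

\section{Covariance bounds for every design}\label{sec:upper}
In this section, subscripts on vectors and matrices over $\R^m$ refer to
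the basis $v_1,\dots,v_m$.

\subsection{A ceiling in every direction}
\begin{theorem}[Covariance ceiling]\label{thm:ceiling}
For every design, target, response and budget $\deff<s<m$,
\[
 \Sigma_s(y)\preceq\kappa J_0\,(G+A_0)^{-1}.
\]
\end{theorem}
\begin{proof}
Let an $m\times m$ matrix $B$ act on exterior products by the product rule,
and call this action $\widehat B$. Then
$\tr(B\Pi)=\langle\psi,\widehat B\psi\rangle$, and
\[
 \widehat Bv_N=\Bigl(\sum_{i\in N}B_{ii}\Bigr)v_N
   +\sum_{j\in N,\ i\notin N}\pm B_{ij}\,v_{(N\setminus\{j\})\cup\{i\}}.
\]
Put $c=\sum_i\pi_iB_{ii}$. Cauchy--Schwarz and Lemma~\ref{lem:transfer} give
\begin{equation}\label{eq:onebody}
 \Var\tr(B\Pi)\le\E\|(\widehat B-c)\psi\|^2
 =\Var\Bigl(\sum_{i\in N}B_{ii}\Bigr)+\sum_{i\ne j}n_{ji}B_{ij}^2.
\end{equation}

Fix $z\in\R^m$. Since $\Pi$ is symmetric, $z^\top L^{1/2}\Pi a=\tr(B\Pi)$
whenever
\[
 B_{ii}=y_iz_i,\qquad
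 B_{ij}+B_{ji}=y_iz_j\sqrt{\ell_j/\ell_i}+y_jz_i\sqrt{\ell_i/\ell_j}.
\]
Put $\gamma_{ij}=n_{ij}n_{ji}/(n_{ij}+n_{ji})$. Under this constraint, the
minimum of $n_{ji}B_{ij}^2+n_{ij}B_{ji}^2$ is
\[
 \frac{(n_{ji}y_iz_j+n_{ij}y_jz_i)^2}{n_{ij}+n_{ji}}
 =n_{ji}y_i^2z_j^2+n_{ij}y_j^2z_i^2-\gamma_{ij}(y_iz_j-y_jz_i)^2.
\]
Let $b_{ij}=\pi_i\pi_j-\PP(i,j\in N)$, so that
$n_{ji}=\pi_j(1-\pi_i)+b_{ij}$. Substitution in \eqref{eq:onebody} yields
\[
 \Var(z^\top L^{1/2}\Pi a)\le\Delta(y)\sum_j\pi_jz_j^2
 +\sum_{i<j}(b_{ij}-\gamma_{ij})(y_iz_j-y_jz_i)^2.
\]
The last sum is nonpositive, because
\[
 b_{ij}=n_{ij}n_{ji}-\PP(i,j\in N)\,\PP(i,j\notin N)\le n_{ij}n_{ji}\le\gamma_{ij}.
\]
Hence $\Cov(\Pi a)\preceq\Delta(y)\diag(\pi_j/\ell_j)$.
Now use \eqref{eq:fit}, \eqref{eq:Delta} and $q_j\le\ell_j$.
\end{proof}

\subsection{A joint bound for several directions}
Summing the ceiling over all directions gives the loss factor $1+\kappa d$.
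The next lemma improves it. The function $\Omega(T)$ measures the union of
the events $\{j\notin M\}$, $j\in T$, so it can be much smaller than
$\sum_{j\in T}\Omega(\{j\})$.

\begin{lemma}[Joint variance bound]\label{lem:joint}
For every nonempty $T\subseteq[d]$,
\[
 \sum_{j\in T}\Omega(\{j\})\,(1+g_j)\Var(w_{S,j})\le\kappa\,\Omega(T)\,J_0.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, \eqref{eq:Delta} and \eqref{eq:fit}, it suffices to show
\begin{equation}\label{eq:joint}
 \sum_{j\in T}\Var\bigl((\Pi a)_j\bigr)\le\Omega(T)\,\Delta(y).
\end{equation}

\par\medskip\noindent\textbf{A pointwise bound by minors.}
Write $a=a'+a''$ with $P_Ta''=0$. Let $\Pi_1$ be the projection onto the span
of the vectors $\Pi v_j$, $j\in T$. For these $j$,
\[
 v_j^\top\Pi a'=(\Pi v_j)^\top\Pi_1a'=v_j^\top\Pi_1a',\qquad
 v_j^\top\Pi a''=-v_j^\top(I-\Pi)a''.
\]
The vectors $\Pi_1a'$ and $(I-\Pi)a''$ are orthogonal. Therefore
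\[
 \|P_T\Pi a\|^2\le\|\Pi_1a'\|^2+\|(I-\Pi)a''\|^2.
\]
Let $B$ have the columns $v_j$, $j\in T$, and $a'$. Then $\det(B^\top\Pi B)$
is the Gram determinant of the $\Pi v_j$, multiplied by
$\|\Pi a'\|^2-\|\Pi_1a'\|^2$. The first factor is at most one. Hence
\begin{equation}\label{eq:pointwise}
 \|P_T\Pi a\|^2\le\|\Pi a'\|^2-\det(B^\top\Pi B)+\|(I-\Pi)a''\|^2.
\end{equation}

\par\medskip\noindent\textbf{Averaging and choice of the splitting.}
Lemma~\ref{lem:transfer} applies to each term on the right. We have
$\det(B^\top P_NB)=\mathbf1_{T\subseteq N}\sum_{i\in N\setminus T}(a_i')^2$.
With $\nu_i=\PP(T\cup\{i\}\subseteq N)$, it follows that
\[
 \E\|P_T\Pi a\|^2\le\sum_{i\in T}\pi_ia_i^2
 +\sum_{i\notin T}\bigl[(\pi_i-\nu_i)(a_i')^2+(1-\pi_i)(a_i'')^2\bigr].
\]
For $i\notin T$ take $a_i'=a_i(1-\pi_i)/(1-\nu_i)$. Subtract the squared mean
$\sum_{i\in T}\pi_i^2a_i^2$, and use $a_i^2=y_i^2/\ell_i$. The left side of
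\eqref{eq:joint} is then at most $\sum_if_i(1-\pi_i)y_i^2$, where
\[
 f_i=\frac{\pi_i}{\ell_i}\quad(i\in T),\qquad
 f_i=\frac{\pi_i-\nu_i}{\ell_i(1-\nu_i)}\quad(i\notin T).
\]

\par\medskip\noindent\textbf{Uniformity over responses.}
It remains to prove $f_i\le\Omega(T)$. For $i\in T$ this follows from
$f_i=\Omega(\{i\})$. Let $i\notin T$, and put
\[
 \mu=\prod_{j\in T}(1-1/\ell_j),\qquad \sigma=\sum_{j\in T}1/\ell_j.
\]
A union bound gives
$\pi_i-\nu_i\le\sum_{j\in T}n_{ij}\le\ell_i\sigma(1-\pi_i)$.
Also $1-\nu_i=(\pi_i-\nu_i)+(1-\pi_i)$ and $\mu\le e^{-\sigma}\le1/(1+\sigma)$.
Thus
\begin{equation}\label{eq:fmu}
 f_i\le\frac{\sigma}{1+\ell_i\sigma}\le\frac{\sigma}{1+\sigma}\le1-\mu.
\end{equation}
Next split $\Omega(T)$ according to whether $i\in M$. The law of $M$ given
$N$ shows that
\[
 \E[\phi;\,T\not\subseteq M,\ i\notin M]
 =\PP(i\in N\setminus M,\ T\not\subseteq M)=(\pi_i-\mu\nu_i)/\ell_i.
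\]
The other part is at least $\Omega(T)(1-1/\ell_i)\nu_i$. This is trivial if
$|T|>s$, since then $\nu_i=0$. Otherwise it follows from
Lemma~\ref{lem:inclusion}(b) and
$\PP(i\in M\mid T\subseteq M)=(1-1/\ell_i)\nu_i/\PP(T\subseteq N)$.
Add the two parts and multiply by $\ell_i$. After rearranging,
\[
 \Omega(T)\,[\ell_i(1-\nu_i)+\nu_i]\ge\pi_i-\mu\nu_i
 =\ell_i(1-\nu_i)\,f_i+\nu_i(1-\mu).
\]
So $\Omega(T)$ is at least a weighted average of $f_i$ and $1-\mu$.
By \eqref{eq:fmu}, it is at least $f_i$.
\end{proof}

\subsection{The risk bound and the loss factor}
Taking maxima over all orderings $j_1,\dots,j_d$ of $[d]$, define
\begin{align*}
 D_{m,s}(\omega)&=\max\sum_{k=1}^d\omega_{j_k}\,
   \PP(j_1,\dots,j_{k-1}\in M\mid j_k\in M),\\
 D(\omega)&=\max\sum_{k=1}^d\omega_{j_k}\,\rho_{j_1}\cdots\rho_{j_{k-1}}.
\end{align*}
Neither quantity depends on the individual rows.

\begin{theorem}[Risk bound for all designs]\label{thm:risk}
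For every design, every budget $\deff<s<m$ and every spectral query,
\[
 h_s(X,W)\le\kappa D_{m,s}(\omega)\le\kappa D(\omega).
\]
In particular, \eqref{eq:main} and \eqref{eq:product} hold for every response.
\end{theorem}
\begin{proof}
Order the indices so that $t_k=\omega_{j_k}/\Omega(\{j_k\})$ is nonincreasing.
Put $t_{d+1}=0$ and $T_k=\{j_1,\dots,j_k\}$. Multiply Lemma~\ref{lem:joint}
for $T_k$ by $t_k-t_{k+1}$ and sum. This gives
\begin{equation}\label{eq:greedy}
 \tr(W\Sigma_s(y))\le\kappa J_0\sum_k\omega_{j_k}
 \frac{\Omega(T_k)-\Omega(T_{k-1})}{\Omega(\{j_k\})}.
\end{equation}
The fraction is $\PP(T_{k-1}\subseteq M\mid j_k\in N\setminus M)$.
Given $j_k\in N$, the event $j_k\in M$ is independent of the rest of $M$.
So the fraction also equals $\PP(T_{k-1}\subseteq M\mid j_k\in M)$.
This proves the first bound. That probability is zero for $k>s$.
Otherwise the chain rule and Lemma~\ref{lem:inclusion}(a) bound it by
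$\rho_{j_1}\cdots\rho_{j_{k-1}}$.

For $\omega_j=1$, the decreasing order maximizes every product, so
$D(\omega)=D$. For $\omega_j=(1-\rho_j)\mathbf1_{j\in T}$, it is best to list
$T$ first. The sum then telescopes to $1-\prod_{j\in T}\rho_j$.
\end{proof}

\section{Worst designs for every spectrum}\label{sec:worst}
\subsection{Exact attainment in large populations}
Fix $G$, $A_0$ and $s>\deff$. Let $\mathcal X_m$ be the set of $m$-row designs
with Gram matrix $G$.

We first identify the limit of \eqref{eq:M}. The vector $\log(q/m)$ minimizes
\[
 z\longmapsto\log\sum_{|B|\le s}c_{|B|}m^{|B|-s}
 \exp\Bigl(\sum_{j\in B}z_j\Bigr)-\rho^\top z.
\]
As $m\to\infty$, $c_km^{k-s}\to1/(s-k)!$, so these functions converge
uniformly. The limit is strictly convex. It is coercive because $\rho$ is
interior to the convex hull of the indicator vectors with at most $s$ ones.
Hence $q/m$ converges to some $u\in(0,\infty)^d$. The set $M$ converges in law to a
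set $M_\infty$ with the same marginals $\rho_j$ and with
\[
 \PP(M_\infty=B)=\frac{u_B}{(s-|B|)!\,\mathcal Z}\qquad(|B|\le s),
\]
where $\mathcal Z$ is the normalizer. Let $D_{\infty,s}(\omega)$ be the
corresponding limit of $D_{m,s}(\omega)$.

\begin{theorem}[Exact worst-case risk]\label{thm:sharp}
For every spectral query $W$ and every $z\in\R^d$,
\begin{align*}
 \lim_{m\to\infty}\sup_{X\in\mathcal X_m}h_s(X,W)&=D_{\infty,s}(\omega),\\
 \lim_{m\to\infty}\sup_{X\in\mathcal X_m}h_s(X,zz^\top)&=z^\top(G+A_0)^{-1}z.
\end{align*}
The supremum of $h_s(X,W)$ over all $m$, all feasible $s$ and all
$X\in\mathcal X_m$ equals $D(\omega)$. Thus the loss factor $1+D$ is best
possible for every $G$ and $A_0$.
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:ceiling} and~\ref{thm:risk}.

\par\medskip\noindent\textbf{A design with one short row.}
Fix $\xi\ne0$ and a small $\epsilon>0$. Let the first $d$ rows form the matrix
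$(G-\epsilon^2\xi\xi^\top)^{1/2}$. Let row $d+1$ be $\epsilon\xi^\top$, and let
the other rows be zero. The response is one on row $d+1$ and zero elsewhere.
Then $J_0\le1$ and $w_0=O(\epsilon)$.

Put $\Gamma=\diag(\sqrt{u_j/g_j})$, $Z=X\Gamma$ and $\zeta=\Gamma\xi$.
The penalty for the rescaled design $Z$ satisfies $m\Gamma R\Gamma\to I$.
Let $\zeta^B$ be $\zeta$ with its entries in $B$ replaced by zero.
Consider $B\subseteq[d]$ with $|B|\le s-1$ and $\zeta^B\ne0$. Let $b$ be the
component of $\epsilon\zeta$ orthogonal to the rows of $Z_B$. It is nonzero
for small $\epsilon$.

There are $\binom{m-d-1}{s-1-|B|}$ samples whose nonzero rows are
$B\cup\{d+1\}$. The normalizer of $\det L_{SS}$ is
$\sum_Mc_{|M|}q_M\sim m^s\mathcal Z$. So, as $m\to\infty$, the total
probability of these samples tends to
\[
 \frac{\det(Z_BZ_B^\top)\,\|b\|^2}{(s-1-|B|)!\,\mathcal Z}.
\]
On them, $\Gamma^{-1}w_S$ tends to the minimum-norm interpolant $b/\|b\|^2$.
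The scale of $b$ cancels in the second moment.

Now let $\epsilon\to0$. Then $\det(Z_BZ_B^\top)\to u_B$ and
$b/\epsilon\to\zeta^B$. All other samples contribute nonnegative terms.
For any query $W\succeq0$, we obtain
\begin{equation}\label{eq:probe}
 \liminf_{m\to\infty}\sup_{X\in\mathcal X_m}h_s(X,W)\ge
 \sum_{\substack{|B|\le s-1\\ \zeta^B\ne0}}
 \frac{u_B}{(s-1-|B|)!\,\mathcal Z}\,
 \frac{\|W^{1/2}\Gamma\zeta^B\|^2}{\|\zeta^B\|^2}.
\end{equation}
For $k\notin B$, the first fraction equals $\PP(M_\infty=B\cup\{k\})/u_k$.

\par\medskip\noindent\textbf{Choice of the short row.}
For a spectral query, relabel the indices in a maximizing order for
$D_{\infty,s}(\omega)$. Take $\xi_j=\eta^j$ and let $\eta\to0$.
The second fraction tends to $\omega_ku_k/\rho_k$, where $k$ is the first
index outside $B$. The sum becomes
\[
 \sum_k\frac{\omega_k}{\rho_k}\,\PP([k]\subseteq M_\infty)=D_{\infty,s}(\omega).
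\]
For $W=zz^\top\ne0$, take $\xi=z$. The second fraction is
$\sum_{k\notin B}z_k^2u_k/g_k$. The sum becomes
$\sum_kz_k^2\rho_k/g_k=z^\top(G+A_0)^{-1}z$.

\par\medskip\noindent\textbf{The supremum over budgets.}
As $s\to\infty$, we have $s!/[(s-k)!\,s^k]\to1$ for $k\le d$. The convergence
argument before the theorem now applies to $\log(su)$. It shows that
$M_\infty$ tends to a set with independent memberships and marginals
$\rho_j$. Hence $D_{\infty,s}(\omega)\to D(\omega)$.
\end{proof}

For example, take $G=A_0=I_2$ and $s=2$. Then $u_1=u_2=1/\sqrt2$.
The worst loss factor at this budget tends to $1+\sqrt2$.
The supremum over all budgets is $5/2$.

\subsection{Every population size}
The preceding design uses many zero rows. The next result gives the same
order at every population size, including $m=d+1$.

\begin{proposition}[Finite populations]\label{prop:finite}
Suppose $m>d$ and $\rho_1\ge1/2$. Let $k\le d$ be the largest integer with
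$\sum_{j\le k}(1-\rho_j)\le1/2$. Then $k/2\le D\le2.6(k+1)$. At every budget
$\deff<s<m$,
\[
 \frac{\kappa D}{125}\le\sup_{X\in\mathcal X_m}h_s(X,G+A_0)\le\kappa D.
\]
\end{proposition}
\begin{proof}
Each of the first $k$ terms of $D$ is at least $1/2$. Any $k+1$ consecutive
factors $\rho_j$ have product at most $e^{-1/2}$. Hence
$D\le(k+1)/(1-e^{-1/2})\le2.6(k+1)$.

Support the first $k$ columns on a block of $k+1$ rows, orthogonally to the
constant vector on that block. Give each other column a row of its own.
Any remaining rows are zero. Let $y=v_{d+1}$ be the constant unit vector on the
block. Then $w_0=0$ and $J_0=1$. Let $Q$ be the inverse of this diagonal
block of $L$. We have $Qy=y$. By \eqref{eq:basic}, $1/\ell_j\le1-\rho_j$,
so $\tr Q\le3/2$.

By the cofactor formula, row $i$ is the only omitted row of the block with
probability $bQ_{ii}$, where $b=\PP([k]\subseteq N,\ d+1\notin N)$.
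Lemma~\ref{lem:inclusion}(c) gives
\[
 b\ge\kappa-\sum_{j\le k}\E[1-\phi;\,j\notin M]\ge\kappa/2.
\]
On that event, block inversion shows that the prediction at row $i$ is
$y_i-(Qy)_i/Q_{ii}$. Its square is at most $\|Xw_S\|^2$. By Cauchy--Schwarz,
\[
 h_s(X,G+A_0)\ge\frac b{k+1}\sum_i\frac{(1-Q_{ii})^2}{Q_{ii}}
 \ge\frac{b\,(k+1-\tr Q)^2}{(k+1)\tr Q}\ge\frac{\kappa(k+1)}{48}.
\]
The last step uses $k-1/2\ge(k+1)/4$. Finally, $48\cdot2.6<125$.
\end{proof}

Suppose that the Gram eigenvalues are $j^{-a}$ with $a>1$, that
$A_0=\lambda_0I$ with $\lambda_0\le1$, and that $d\ge\lambda_0^{-1/a}$.
Then $k$ and $D$ have order $\lambda_0^{-1/(a+1)}$, whereas $\deff$ has order
$\lambda_0^{-1/a}$.

\subsection{Kernel interpolation}
Letting the sampled penalty vanish extends the factor $d+1$ to interpolation
with any kernel.

\begin{corollary}[Sharp interpolation factor]\label{cor:kernel}
Let $\mathcal K\succeq0$ be $m\times m$, with positive eigenvalues
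$u_1\ge\dots\ge u_d$ and orthonormal eigenvectors $v_1,\dots,v_m$.
Let $1\le s\le d$ and $s<m$. Draw $s$-sets $S\subseteq[m]$ and
$M\subseteq[d]$ with masses proportional to $\det\mathcal K_{SS}$ and $u_M$.
Let $\tau\le s+1$ be the least positive integer outside $M$. Then the
interpolant $\widetilde y=\mathcal K_{:,S}\mathcal K_{SS}^{-1}y_S$ satisfies
\[
 \E\|y-\widetilde y\|^2\le\E[\tau]\sum_{i\le m}\PP(i\notin M)(v_i^\top y)^2.
\]
For each $s$ and $u$, no factor below $\E[\tau]$ holds for all such kernels.
\end{corollary}
\begin{proof}
Write $\mathcal K=XX^\top$ and take $R=rI$. This penalty is calibrated for
the target whose $\rho_j$ are the marginals in \eqref{eq:M} with $q_j=u_j/r$.
For $\omega_j=\rho_j$, we have $\omega_j/\Omega(\{j\})=q_j$. So
\eqref{eq:greedy} applies in the given order, and bounds the variance of
$Xw_S$ by $J_0\sum_k\PP([k]\subseteq M)=J_0(\E\tau-1)$.
Add $\|y-Xw_0\|^2\le J_0$ and let $r\to0$. Samples with singular
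$\mathcal K_{SS}$ contribute nonnegative terms and can be dropped.

For sharpness, use the $d+1$ nonzero rows and the response from
Theorem~\ref{thm:sharp}, with $G=\diag(u)$ and $\xi_j=\eta^j$.
The same calculation, with $\Gamma=I$ and only $|B|=s-1$, gives
$\E\|\widetilde y\|^2\to\sum_k\PP([k]\subseteq M)$. Also $\|y\|=1$ and
$\E y^\top\widetilde y=\PP(d+1\in S)\to0$.
\end{proof}

\section{Frame geometry at every budget}\label{sec:frames}
We now use the original coordinates. Let $X$ have unit rows and
$X^\top X=gI$, where $g=m/d>1$. Take $A_0=\lambda_0I$ and $W=I$.
All $\rho_j$ with $j\le d$ equal $\rho=g/(g+\lambda_0)$, and $R=rI$ with
$r=g/q_1$. A response is \emph{fitted} if it lies in the column space, and
\emph{residual} if it lies in $\ker X^\top$. Write $w_S=F_Sy$ and
$F_0=\E F_S$. The matrix $C=\E(F_S-F_0)^\top(F_S-F_0)$ satisfies
$y^\top Cy=\tr\Sigma_s(y)$.

\subsection{A sector inequality for all tight frames}
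\begin{theorem}[Strict sector separation]\label{thm:sector}
Let $\deff<s<m$ and put
\[
 \vartheta=\frac{d\rho^2}{g}\cdot\frac{m-s}{s(m-\deff)}.
\]
Every nonzero fitted response has $y^\top Cy<\vartheta J_0$. The average of
$y^\top Cy/J_0$ over an orthonormal basis of $\ker X^\top$ is greater than
$\vartheta$.
\end{theorem}
\begin{proof}
The $i$th diagonal entry of $LK_S$ is $\mathbf1_{i\in S}$. By
Lemma~\ref{lem:transfer}, $\E LK_S$ is a combination of $I$ and $XX^\top$.
Its diagonal is constant, so $\PP(i\in S)=s/m$. If a random vector $V$
vanishes when $i\notin S$, Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:ht}
 \E\|V\|^2\ge(m/s)\|\E V\|^2.
\end{equation}

Let $y\ne0$ be fitted. The vector $e=K_Sy$ is the sample residual, padded
with zeros. The normal equations give $y^\top e=\|e\|^2+r\|w_S\|^2$.
Lemma~\ref{lem:transfer} gives $\E e=\theta y$, where $\theta=\pi_1/\ell_1$.
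Apply \eqref{eq:ht} to each entry of $e$ to obtain
\[
 r\,\E\|w_S\|^2\le\theta(1-\theta m/s)\|y\|^2.
\]
We have $\theta/r=\rho/g$, $\|w_0\|^2=\rho^2\|y\|^2/g$ and
$J_0=(1-\rho)\|y\|^2$. With $p=\theta/(1-\rho)$, this yields
\begin{equation}\label{eq:fitted}
 y^\top Cy/J_0\le(\rho/g)(1-pm/s).
\end{equation}
By \eqref{eq:basic} and symmetry, $p=\E[\phi(d-|M|)]/\E[d-|M|]$.
Both $\phi$ and $d-|M|$ strictly decrease with the nonconstant variable $|M|$.
Hence $p>\E\phi$, and
\[
 s-\deff=\E|N\setminus M|=d(1-\rho)p+(m-d)\E\phi<(m-\deff)\,p.
\]
Substitution in \eqref{eq:fitted} gives $y^\top Cy<\vartheta J_0$.

Now apply \eqref{eq:ht} to each column of $F_S$. Since
$\|F_0\|_F^2=d\rho^2/g$,
\begin{equation}\label{eq:trace}
 \tr C\ge(m/s-1)\,d\rho^2/g=\vartheta(m-d\rho).
\end{equation}
The fitted space contributes less than $\vartheta d(1-\rho)$ to this trace.
So the residual space contributes more than $\vartheta(m-d)$.
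Unit residual responses have $J_0=1$.
\end{proof}

A \emph{symmetry} of the frame is a signed permutation matrix that commutes
with $XX^\top$. The frame is \emph{doubly transitive} if its symmetries act
transitively on ordered pairs of distinct rows. A \emph{balanced replica
design} has $n\ge2$ signed copies of each coordinate vector.

\begin{corollary}[Maximizers at all budgets]\label{cor:maximizers}
Let $\deff<s<m$. For a doubly transitive frame or a balanced replica design,
the maximizing responses are exactly the nonzero elements of $\ker X^\top$.
If the rows are indexed by a finite abelian group and the column space is
translation invariant, then every maximizing response is residual.
\end{corollary}
\begin{proof}
The law depends only on $L$, and $F_S^\top F_S=K_SXX^\top K_S/r^2$.
Hence $C$ commutes with every symmetry. Put $H=XX^\top$.
Under double transitivity, each of $C_{ii}$, $C_{ij}H_{ij}$ and $H_{ij}^2$ is
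constant over $i\ne j$. The last constant is positive since $m>d$.
So $C$ is a combination of $I$ and $H$. The same holds for replicas, by
permuting rows within groups, permuting groups, and negating one group.
In these cases $C$ is scalar on each sector, and Theorem~\ref{thm:sector}
orders the two risks strictly.

In the abelian case, $C$ and $H$ are convolution operators, so they commute.
Both $y^\top Cy$ and $J_0$ then split over the two sectors.
By the theorem, a nonzero fitted component strictly lowers the ratio from
its maximum.
\end{proof}

The second class contains all real harmonic frames and all two-level full
factorial designs with a proper set of effects. For real ETFs at three
deletions, \citet[proof of Theorem~5.2]{rhee2026} shows by counting that $C$
is scalar on each sector. Theorem~\ref{thm:sector} then replaces the
581-coefficient certificate used there for the strict gap.

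\subsection{Balanced replicas are asymptotically optimal}
\begin{lemma}[Comparison with an orthonormal basis]\label{lem:basis}
Let $x_1,\dots,x_s$ be independent copies of a random unit vector $x$ with
$\E xx^\top=I/d$. Put $A=rI+\sum_ix_ix_i^\top$, with $r>0$. Then
$\E[\det A\,\tr A^{-2}]$ is largest when $x$ is uniform on an orthonormal basis.
\end{lemma}
\begin{proof}
For any $A\succ0$, let $a_j$ and $f_j$ be its eigenvalues and orthonormal
eigenvectors. Let $\Phi_t(A)$ be the mean of $\det A'\,\tr (A')^{-2}$, where
$A'$ is obtained by adding $t$ independent uniform choices of $f_jf_j^\top$.
The multinomial generating function gives
\[
 \Phi_t(A)=\frac{t!}{d^t}\,[z^t]\;e^{(d-1)z}\sum_{k\ge0}\frac{z^k}{k!}\Psi_k(A;z),
 \qquad
 \Psi_k(A;z)=\sum_j\frac{\prod_{i\ne j}(a_i+z)}{a_j+k}.
\]
With $\chi(z)=\det(A+zI)$, partial fractions give
\[
 \Psi_k(A;z)=\frac{\chi(z)\chi'(k)/\chi(k)-\chi'(z)}{z-k}.
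\]

Fix a unit vector $x$ and put $p_j=(f_j^\top x)^2$. Let $\chi_j$ and $\chi_x$
be the polynomials of $A+f_jf_j^\top$ and $A+xx^\top$. The determinant lemma
gives $\chi_x=\sum_jp_j\chi_j$. Put
\[
 \delta_j=\frac{\chi_j'(k)}{\chi_j(k)}
 =\tr(A+kI)^{-1}-\frac1{(a_j+k)(a_j+k+1)},\qquad
 Q_{ij}(z)=\prod_{l\ne i,j}(a_l+z).
\]
The terms $\chi'(z)$ cancel in the following difference:
\begin{align*}
 &\sum_jp_j\Psi_k(A+f_jf_j^\top;z)-\Psi_k(A+xx^\top;z)\\
 &\quad=\sum_{i<j}\frac{p_ip_j(\delta_i-\delta_j)}{\chi_x(k)}\,
   \frac{\chi_i(z)\chi_j(k)-\chi_j(z)\chi_i(k)}{z-k}\\
 &\quad=\sum_{i<j}\frac{p_ip_j(\delta_i-\delta_j)(a_i-a_j)}{\chi_x(k)}\,
   Q_{ij}(k)\,Q_{ij}(z)\,(z+k+a_i+a_j+1).
\end{align*}
The last step uses $\chi_i=Q_{ij}\,(a_i+z+1)(a_j+z)$ and
$\chi_j=\chi_i+(a_i-a_j)Q_{ij}$. Since $\delta_j$ increases with $a_j$,
this polynomial in $z$ has nonnegative coefficients.

It follows that $\Phi_t(A+xx^\top)\le\sum_jp_j\Phi_t(A+f_jf_j^\top)$.
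As $\E p_j=1/d$, we get $\E\Phi_t(A+xx^\top)\le\Phi_{t+1}(A)$.
Applying this $s$ times bounds the expectation in the lemma by $\Phi_s(rI)$.
That is its value for an orthonormal basis.
\end{proof}

\begin{theorem}[The best frame]\label{thm:best}
Fix $d$, $s$ and $\rho\in(0,1)$ with $d\rho<s$. For $m=nd$, take
$\lambda_0=n(1-\rho)/\rho$ and let $X_{\rm rep}$ be a balanced replica design.
Every unit-row tight frame $X$ with $m$ rows satisfies
\[
 h_s(X,I)\ge\bigl(1-O(1/n)\bigr)\,h_s(X_{\rm rep},I)\qquad(n\to\infty).
\]
The implied constant depends only on $d$, $s$ and $\rho$.
\end{theorem}
\begin{proof}
All these frames have the same calibrated $r=n/q_1$. By
Section~\ref{sec:worst}, it has a positive finite limit. Put
$A=X_S^\top X_S+rI$, and let $\E_0$ denote a uniform choice of $S$. Then
\[
 \tr C=\frac{\E_0[\det A\,(\tr A^{-1}-r\tr A^{-2})]}{\E_0\det A}-\frac{d\rho^2}n.
\]
We have $rI\preceq A\preceq(r+s)I$. Independent uniform draws repeat an index
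with probability at most $s^2/m$. Using them in place of $S$ therefore changes
the ratio by $O(1/n)$.

The polynomial $\det(A+zI)$ is affine in each $x_ix_i^\top$. So for independent
draws, the means of $\det A$ and $\det A\,\tr A^{-1}$ are the same for all
the frames. Lemma~\ref{lem:basis} now gives $\tr C\ge\tr C_{\rm rep}-O(1/n)$.
By \eqref{eq:trace}, $\tr C_{\rm rep}$ stays bounded away from zero.
The quadratic form $J_0$ has trace $m-\deff$, so
$h_s(X,I)\ge\tr C/(m-\deff)$. Finally, Corollary~\ref{cor:maximizers} gives
$h_s(X_{\rm rep},I)\le\tr C_{\rm rep}/(m-d)$.
\end{proof}

\section{Scope and open questions}
The upper bounds need no assumption on leverage, coherence, conditioning or
general position. The loss factor $1+D$ is the exact supremum for each
spectrum. At a fixed budget, the worst risk is determined exactly only in the
limit of many rows. At finite $m>d$ with $\rho_1\ge1/2$, the worst excess loss
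is determined up to an absolute constant.

Three questions remain. What is the worst risk of a query that is neither
spectral nor of rank one? Are balanced replicas exactly optimal for every
finite $n$? Which nonisotropic queries obey a sector inequality on all tight
frames? Theorem~\ref{thm:sector} uses isotropy, so it does not replace the
all-query certificate for balanced replicas in \citet[Theorem~4.1]{rhee2026}.

\section*{AI use statement}
This paper was written by an AI system. No proof relies on a computer
calculation.

\appendix
\section{Source relations}\label{app:sources}
\paragraph{Model.}
The procedure, the normalized risk, the set $M$ and the sector question are
from \citet{rhee2026}. The coupling of $M$ with $N$ also appears there, in
the sensitivity analysis of calibration.

\paragraph{Upper bounds.}
Lemma~\ref{lem:transfer} is the standard spectral mixture of a fixed-size
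determinantal process \citep{kulesza2012}, written in the exterior algebra of
\citet{lyons2003}. Lemma~\ref{lem:inclusion}(a) is the familiar negative
correlation of conditional Poisson sampling. The optimization in
Theorem~\ref{thm:ceiling} follows the pattern of the quantum Fisher
information bound \citep{braunstein1994}. The summation in
Theorem~\ref{thm:risk} is the greedy rule for polymatroids \citep{edmonds1970}.

\paragraph{Extremal designs.}
\citet{derezinski2018leveraged} first used many uninformative rows to obtain a
lower bound for volume-sampled least squares. Proposition~\ref{prop:finite}
adapts the attaining family of \citet{rheebyunseo2026} to the leading
eigenspace. Inequality \eqref{eq:ht} is the step behind the bound of
\citet{godambe1965}. The affine dependence of characteristic polynomials on
rank-one terms is used as in \citet{marcus2015}.

\end{document}
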